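# A short proof of the factorization theorem for decomposable log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution in a decomposable log-linear model on a finite outcome space is a product of probabilities of generating events, divided by a product of probabilities of separators. This is the main theorem of Eriksen (2005). We prove it in full, zero probabilities included, by summing one quadratic identity in two ways. No parameters have to be tracked, and no preliminary analysis of the generator is needed.

The proof uses only that two samples of size two with the same sufficient statistics are equally likely. Hence this property characterizes the distributions in a decomposable model.

**Key words:** decomposable model, log-linear model, factorization, exchange property, context specific independence, structural zero.

## 1 Introduction

This paper gives a short and self-contained proof of the product formula for decomposable log-linear models.

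For decomposable graphical models the formula goes back to Haberman (1970) and Andersen (1974); see also Lauritzen (1996). Eriksen (2005, theorem 3.2) extended it to models generated by events, which accommodate context specific independence, structural zeroes and level merging. His proof sums out one factor at a time and constructs new parameters for the marginal distribution. The sum leaves a constant, possibly zero, attached to a separator. To absorb it into the remaining parameters, he needs the separator to be a disjoint union of generating events, whereas the definition only gives a linear combination of indicators. He closes this gap with a theory of generators and a separate structure theorem (his propositions 2.1 and 2.2 and theorem 3.1).

Quadratic relations between cell probabilities are familiar from algebraic statistics. For decomposable graphical models they appear in Dobra (2003) and Geiger *et al.* (2006), and for balanced staged trees in Duarte and Görgen (2020) and Görgen *et al.* (2022). Our identity (4) below has the form of the "Lift" and "Quad" binomials of Sullivant (2007). Summing such relations to obtain an equality of conditional probabilities is also done by Duarte and Görgen (2020, section 5.1).

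Closely related product formulas for maximum likelihood estimates are due to Améndola *et al.* (2020) and Coons *et al.* (2022). These rest on the theory of toric fiber products.

We keep Eriksen's order of elimination but change what is carried through the induction, from a parametrization to the quadratic relations. These relations pass to the marginal distribution by plain summation, and a linear combination of indicators is exactly what that step requires. The structure theorem is thus no longer needed, and the part of it that Eriksen uses becomes a corollary. None of the results cited above enters our proofs.

## 2 Preliminaries and notation

The basic computation can be seen in a two-way table.

**Example 2.1.** Suppose that the cell probabilities are $p_{ij}=\lambda_i\mu_j$. Two observations may then exchange rows without changing their joint probability:

$$p_{ij}\,p_{lm}=p_{lj}\,p_{im}.$$

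Summing over $l$ and $m$ gives $p_{ij}=p_{+j}\,p_{i+}$. The parameters play no part once the displayed relation is known. ■

The terminology of the next definition is Eriksen's.

**Definition 2.1.** Let $\Omega$ be a finite set. Its subsets are **events**, and $a\wedge b$ is the intersection of $a$ and $b$. A **paving** $\mathcal A$ is a non-empty family of non-empty events. It generates an algebra $\sigma(\mathcal A)$, whose set of **atoms** is $\alpha(\mathcal A)$. For $e\in\sigma(\mathcal A)$ and an atom $c$, we let $1_e(c)$ be $1$ if $c\subseteq e$ and $0$ otherwise.

An event $e\in\sigma(\mathcal A)$ is **marginal** if $1_e$ is a real linear combination of $1_\Omega$ and the $1_a$, $a\in\mathcal A$. The marginal events form the set $\Sigma(\mathcal A)$.

A **factor** $f$ is a paving of pairwise disjoint events, and $\mathrm s(f)$ is their union. It is **complete** if $\mathrm s(f)=\Omega$. □

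### 2.1 Factorization of distributions

**Definition 2.2.** The model $\overline M(\mathcal A)$ consists of the distributions $P$ on $\sigma(\mathcal A)$ for which there are numbers $\lambda_a\ge 0$ with

$$P(c)=\prod_{a\in\mathcal A}\lambda_a^{1_a(c)},\qquad c\in\alpha(\mathcal A),$$

where $0^0=1$. □

We shall use the following consequence of factorization.

**Definition 2.3.** Two pairs $(x,y)$ and $(u,v)$ of atoms of $\mathcal A$ **match on** $\mathcal A$ if

$$1_a(x)+1_a(y)=1_a(u)+1_a(v)\tag{1}$$

for all $a\in\mathcal A$. A distribution $P$ has the **exchange property** for $\mathcal A$ if $P(x)P(y)=P(u)P(v)$ whenever $(x,y)$ and $(u,v)$ match on $\mathcal A$. □

Every $P\in\overline M(\mathcal A)$ has the exchange property, since

$$P(x)P(y)=\prod_{a\in\mathcal A}\lambda_a^{1_a(x)+1_a(y)}.$$

Also, (1) is linear in $1_a$ and holds for $a=\Omega$. Hence *matching pairs satisfy (1) for every marginal event $a$.*

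## 3 Decomposable models

**Definition 3.1.** Let $f\subsetneq\mathcal A$ be a factor, and put $\mathcal B=\mathcal A\setminus f$ and $s=\mathrm s(f)$. Then $f$ is **simplicial** in $\mathcal A$ if

- $s\in\Sigma(\mathcal B)$, and
- each atom of $\mathcal B$ contained in $s$ meets each event of $f$.

The atoms of $\mathcal A$ are then the atoms of $\mathcal B$ outside $s$, together with the events $x\wedge a$, where $x\in\alpha(\mathcal B)$, $x\subseteq s$ and $a\in f$.

A paving is **decomposable** if it can be partitioned into factors $f_1,\dots,f_k$, where $f_1$ is complete and $f_j$ is simplicial in $f_1\cup\dots\cup f_j$ for $j=2,\dots,k$. The **separators** are $s_i=\mathrm s(f_{i+1})$, $i=1,\dots,k-1$. □

This is Eriksen's definition in the form given by his equations (12)–(14). In his notation, $\alpha_1$ consists of the atoms of $\mathcal B$ inside $s$, and $\alpha_0$ of those outside.

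**Example 3.1.** Let $\Omega=\{11,12,13,21,22\}$ be a $2\times3$ table with cell $23$ removed. Let $f_1$ consist of the three columns, and let $f_2=\{\{11,12\},\{21,22\}\}$. Then $f_1\cup f_2$ is decomposable, and its separator is the union of the first two columns. The exchange property amounts to the single equation $p_{11}p_{22}=p_{12}p_{21}$. ■

We can now state the factorization theorem. Its proof is in appendix A.

**Theorem 3.1.** *Let $\mathcal A$ be a decomposable paving with separators $s_1,\dots,s_{k-1}$. Let $P\in\overline M(\mathcal A)$, or more generally let $P$ have the exchange property for $\mathcal A$. Put $I=\{i\mid P(s_i)>0\}$. Then*

$$P(c)=\frac{\prod_{a\in\mathcal A}P(a)^{1_a(c)}}{\prod_{i\in I}P(s_i)^{1_{s_i}(c)}},\qquad c\in\alpha(\mathcal A).\tag{2}$$

For $P\in\overline M(\mathcal A)$ this is theorem 3.2 of Eriksen (2005). The weaker hypothesis gives two further results, both proved in appendix B. The first is an elementary counterpart of the quadratic descriptions mentioned in the introduction.

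**Corollary 3.1.** *If $\mathcal A$ is decomposable, then $\overline M(\mathcal A)$ is exactly the set of distributions with the exchange property for $\mathcal A$. In particular it is closed.*

**Corollary 3.2.** *If $\mathcal A$ is decomposable, then every event in $\Sigma(\mathcal A)$ is a disjoint union of events in $\mathcal A$. In particular every minimal non-empty marginal event belongs to $\mathcal A$.*

The last statement is what Eriksen establishes in his appendix A.3 before he can prove (2).

## 4 Concluding remarks

The proof of theorem 3.1 has no preliminary lemmas, and it uses no logarithms, limits or uniqueness theorem for log-linear models. Its only division occurs in the final step, so zero probabilities cause no difficulty.

The condition $P(\Omega)=1$ is never used. The argument therefore also gives (2) for non-negative finite measures that factorize, which is the version treated in Eriksen's appendix B.1.

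## A Proof of factorization theorem

Let $P$ have the exchange property for $\mathcal A$. We use induction on $k$. For $k=1$, formula (2) reads $P(c)=P(c)$. For $k>1$, put $f=f_k$, $s=\mathrm s(f)$, $\mathcal B=\mathcal A\setminus f$ and $\bar f=f\cup\{\Omega\setminus s\}$.

**The identity.** Let $(x,y)$ and $(u,v)$ be pairs of atoms of $\mathcal B$ that match on $\mathcal B$. Since $s\in\Sigma(\mathcal B)$, the two pairs have equally many members in $s$. Interchanging $u$ and $v$ if necessary, we may assume that

$$1_s(x)=1_s(u),\qquad 1_s(y)=1_s(v).\tag{3}$$

For any matching pairs ordered in this way,

$$P(x\wedge a)\,P(y\wedge b)=P(u\wedge a)\,P(v\wedge b),\qquad a,b\in\bar f.\tag{4}$$

Indeed, by (3) and simpliciality, $x\wedge a$ and $u\wedge a$ are both empty or both atoms of $\mathcal A$, and likewise $y\wedge b$ and $v\wedge b$. If an empty event occurs, both sides vanish. Otherwise the two pairs in (4) match on $\mathcal B$ by assumption, and on $f$ because each has one member in $a$ and the other in $b$. So the exchange property gives (4).

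**First sum.** Summing (4) over $a,b\in\bar f$ gives $P(x)P(y)=P(u)P(v)$. Thus $P$, restricted to $\sigma(\mathcal B)$, has the exchange property for $\mathcal B$. By induction, (2) holds for $\mathcal B$.

**Second sum.** Fix $a\in f$ and an atom $x\subseteq s$ of $\mathcal B$. For any atom $y\subseteq s$ of $\mathcal B$, the choice $(u,v)=(y,x)$ matches $(x,y)$ and satisfies (3). Summing (4) over these $y$ and over $b\in\bar f$ gives

$$P(x\wedge a)\,P(s)=P(a)\,P(x).\tag{5}$$

**Conclusion.** An atom of $\mathcal A$ outside $s$ is an atom of $\mathcal B$, and for it the formulas (2) for $\mathcal A$ and $\mathcal B$ coincide. Any other atom is $c=x\wedge a$ with $x$ and $a$ as in (5). It lies in the same events of $\sigma(\mathcal B)$ as $x$. By (2) for $\mathcal B$, the right side of (2) for $\mathcal A$ is therefore

- $P(x)P(a)/P(s)$ if $P(s)>0$, which equals $P(c)$ by (5);
- $P(x)P(a)$ if $P(s)=0$, which equals $P(c)$ because both are zero. □

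## B Properties of decomposable models

### B.1 Proof of corollary 3.1

One inclusion was shown in section 2.1. Conversely, let $P$ have the exchange property. For $a\in f_j$ put $\lambda_a=P(a)/P(\mathrm s(f_j))$, with $0/0=0$. Each atom in $\mathrm s(f_j)$ lies in exactly one event of $f_j$, so (2) says that $P(c)=\prod_a\lambda_a^{1_a(c)}$. Hence $P\in\overline M(\mathcal A)$. The model is closed because the exchange property is a system of polynomial equations. □

### B.2 Proof of corollary 3.2

The event $\Omega$ is the disjoint union of the events in $f_1$. Let $e$ be marginal with $\emptyset\ne e\ne\Omega$, and let $P$ be uniform on the atoms outside $e$. Then $P(x)P(y)$ depends only on $1_e(x)+1_e(y)$, so $P$ has the exchange property.

An atom in $e$ has probability zero. By (2), some $a\in\mathcal A$ therefore has $P(a)=0$, which means $a\subseteq e$. The event $e\setminus a$ is again marginal, and we repeat until nothing is left. □
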